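# Tight Sketch Sizes for Linearly Constrained Generalized Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized matrix approximation problem $\min_X\|A-MXN\|_F$ with a $c\times r$ core $X$ can be solved within a factor $1+\epsilon$ from an oblivious sketch $SAT^T$ of size $O(c/\epsilon)\times O(r/\epsilon)$. We ask what replaces these two numbers when $X$ must lie in a given linear subspace, such as the diagonal, banded or Toeplitz matrices. For every subspace and every $M$ and $N$, the feasible sketch sizes $s\times t$ are described by three inequalities:
$$s\gtrsim c_\epsilon/\epsilon,\qquad t\gtrsim r_\epsilon/\epsilon,\qquad st\gtrsim d/\epsilon .$$
Here $d$ is the dimension of the model, and $c_\epsilon,r_\epsilon$ are the values of two semidefinite programs. Up to universal constant factors in $\epsilon$, the inequalities are necessary for every oblivious sketch that compresses both sides. They are sufficient when $1/\epsilon$, $s$ and $t$ are at least of order $\log d$, and a logarithmic condition is unavoidable. The usual sketched least squares solution does not attain these sizes, so we give a new estimator.

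## 1 Introduction

CUR decomposition, kernel approximation and single-pass SVD all end by fitting a small core between two given factors. The data matrix is often gone by the time the factors are known, so the core must be computed from a sketch that was drawn without knowledge of them.

We study this step when the core has a prescribed linear structure:
$$\min_{X\in\mathcal X}\|A-MXN\|_F. \tag{1}$$
Here $A\in\mathbb R^{m\times n}$, $M\in\mathbb R^{m\times c}$, $N\in\mathbb R^{r\times n}$, and $\mathcal X\subseteq\mathbb R^{c\times r}$ is a linear subspace. The matrix $A$ is seen only through $SAT^T\in\mathbb R^{s\times t}$. A diagonal core fits the weights of given rank-one terms, and a block-diagonal core fits a sum $\sum_iM_iX_iN_i$.

For an unconstrained or symmetric core, Ye, Ye and Zhang [1] proved that $s=O(c/\epsilon)$ and $t=O(r/\epsilon)$ give relative error $1+\epsilon$. This improved on the affine embeddings of [3]. Ye et al. [2] reduced the sizes to $O(c/\sqrt\epsilon)$ and $O(r/\sqrt\epsilon)$ under a condition on $A$. Projecting the solution of [1] onto the constrained model handles any $\mathcal X$, but gains nothing from the constraint. The Kronecker sketch of Chen et al. [4] for diagonal cores likewise embeds the full ranges of both factors. Sketches with fewer than $c$ rows appear in Dasarathy et al. [5]. They treat a different problem, with $M=N=I$, an unknown sparse support, and constant-factor error in the $\ell_1$ norm.

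Linear structures have also been studied with matrix-vector products, for sparsity patterns [6, 8], prescribed row spaces [9] and general linear families [7]. Those algorithms see all of $SA$ or $AT^T$. They therefore do not face our main question, which is how the compressions of the two sides interact.

We show that the two sides interact only through the area $st$. Each side has its own threshold. Beyond these thresholds, every shape with $st\gtrsim d/\epsilon$ works, where $d$ is the dimension of the model. This is the size of an unstructured sketch for a regression with $d$ unknowns, with no logarithmic loss. Table 1 gives a comparison. We also extend the bound of [1] in a second direction: if any tailored sketch of size $s_0\times t_0$ works, then so does an oblivious one that is $O(1/\epsilon+\log d)$ times larger on each side.

**Table 1.** Requirements on the sketch, up to constants. All three columns must be met. The last three rows assume $1/\epsilon,s,t\gtrsim\log d$, and Section 3 gives their matching lower bounds.

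| Reference | Core | $s$ | $t$ | $st$ |
|---|---|---|---|---|
| [4] | diagonal | $c/\epsilon^2$ | $c/\epsilon^2$ | $c^2/\epsilon^4$ |
| [1], [2] (worst case), then projection | any $\mathcal X$ | $c/\epsilon$ | $r/\epsilon$ | $cr/\epsilon^2$ |
| Theorem 1 | any $\mathcal X$ | $c_{\Theta(\epsilon)}/\epsilon$ | $r_{\Theta(\epsilon)}/\epsilon$ | $d/\epsilon$ |
| Corollary 4 | diagonal | $1/\epsilon$ | $1/\epsilon$ | $c/\epsilon$ |
| Corollary 4 | Toeplitz, $c\ge1/\epsilon$ | $\epsilon^{-1}\log\frac1\epsilon$ | $\epsilon^{-1}\log\frac1\epsilon$ | $c/\epsilon$ |

Several of our ideas have precedents. The three inequalities have the shape of the Slepian–Wolf region [10]. The numbers $c_\epsilon,r_\epsilon$ resemble smooth entropies, and Lemma 7 is an operator-norm analogue of two-party simultaneous smoothing [11], with a different proof. Our estimator refines with fresh sketches, as in [12], and is arranged like a multigrid V-cycle. The lower bound uses the classical optimality of linear nonadaptive methods under Gaussian priors [13], together with random rotations as in, for example, [14].

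## 2 Notation and Preliminaries

### 2.1 Notation

Matrices carry the Frobenius inner product. For a linear map, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $^*$ is the adjoint. Let
$$\mathcal L=\{MXN:X\in\mathcal X\},\qquad d=\dim\mathcal L\ge1,\qquad \ell=\lfloor\log_4d\rfloor+1 .$$
Let $P$ be the orthogonal projector onto $\mathcal L$, and let $E_1,\dots,E_d$ be an orthonormal basis of $\mathcal L$. For $\hat A\in\mathcal L$,
$$\|A-\hat A\|_F^2=\|A-PA\|_F^2+\|\hat A-PA\|_F^2. \tag{2}$$
Every subspace of $\mathbb R^{m\times n}$ can occur as $\mathcal L$, since $M$ and $N$ may be identity matrices.

### 2.2 Two-Sided Sketching

A *method of size $s\times t$* draws $S\in\mathbb R^{s\times m}$ and $T\in\mathbb R^{t\times n}$ from a joint law that does not depend on $A$. It outputs $\hat A=M\hat XN\in\mathcal L$ as an arbitrary measurable, possibly randomized, function of $SAT^T$, $S$, $T$, $M$, $N$ and $\mathcal X$. It is *$\epsilon$-accurate* if, for each $A$, with probability at least $2/3$,
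$$\|A-\hat A\|_F\le(1+\epsilon)\|A-PA\|_F .$$

An $\epsilon$-accurate method is *oblivious* if one law of $(S,T)$ gives this guarantee for all pairs $(O_1M,NO_2^T)$ with $O_1,O_2$ orthogonal. This is a weak requirement, since the law may still depend on $\mathcal X$, $M^TM$ and $NN^T$.

For comparison we also consider *adaptive* methods. These know $\mathcal L$, add rows to $S$ and $T$ one at a time, and see the current $SAT^T$ before each choice.

A *sparse embedding matrix* [15] has in each column one random sign in a uniformly random row, with all choices independent.

### 2.3 Effective Dimensions

Write a linear map $\Pi:\mathbb R^{m\times n}\to\mathcal L$ as $\Pi B=\sum_j\langle F_j,B\rangle E_j$. Define
$$\alpha(\Pi)=\Big\|\sum_jF_j^TF_j\Big\|=\max_{\|v\|=1}\|u\mapsto\Pi(uv^T)\|_{HS}^2,$$
$$\beta(\Pi)=\Big\|\sum_jF_jF_j^T\Big\|=\max_{\|u\|=1}\|v\mapsto\Pi(uv^T)\|_{HS}^2 .$$
For $0\le\delta<1$, the *effective dimensions* of $\mathcal L$ are
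$$c_\delta=\min_{\|\Pi-P\|^2\le\delta}\alpha(\Pi),\qquad r_\delta=\min_{\|\Pi-P\|^2\le\delta}\beta(\Pi).$$
Both are values of semidefinite programs. They are positive, nonincreasing in $\delta$, and unchanged by rotations of $M$ and $N$. For an unconstrained core with $M$ of rank $c$ and $N$ of rank $r$, we have $c_0=c$ and $r_0=r$.

For a unit vector $v$ and orthonormal vectors $u_i$, the triangle inequality gives
$$c_\delta\ge\sum_i\big(\|P(u_iv^T)\|_F-\sqrt\delta\big)_+^2 . \tag{3}$$

## 3 Main Result

The main theorem describes the feasible sketch sizes for every instance of (1). We have not optimized the constants.

**Theorem 1.** *Fix any $M$, $N$ and $\mathcal X$.*

*(a) Let $0<\epsilon\le1$, $\delta=\epsilon/100$ and $C=10^6$. Suppose that*
$$s\ge C\Big(\frac{c_\delta}{\epsilon}+(1+c_\delta)\ell\Big),\qquad t\ge C\Big(\frac{r_\delta}{\epsilon}+(1+r_\delta)\ell\Big),\qquad st\ge \frac{Cd}{\epsilon}. \tag{4}$$
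*Then there is an oblivious $\epsilon$-accurate method of size $s\times t$, with success probability at least $0.9$. The law of $(S,T)$ depends only on $m,n,s,t,d$. The part of the sketch that the method uses is formed with $O(\ell\cdot\mathrm{nnz}(A))$ additions.*

*(b) Let $0<\epsilon\le1/8000$ and $\delta=2000\epsilon$. Every oblivious $\epsilon$-accurate method of size $s\times t$ satisfies*
$$s\ge\frac{c_\delta}{12\delta}\ \text{ if } s\le\frac m6,\qquad t\ge\frac{r_\delta}{12\delta}\ \text{ if } t\le\frac n6,\qquad st\ge\frac d{48\delta}\ \text{ if } st\le\frac{mn}6 .$$

To compare the two parts, let
$$\epsilon_*(s,t)=\inf\{\epsilon:\ c_\epsilon\le\epsilon s,\ r_\epsilon\le\epsilon t,\ d\le\epsilon st\}.$$
Suppose that $3C\ell\le s\le m/6$, that $3C\ell\le t\le n/6$, and that $\ell\epsilon_*$ is below a small universal constant. Then the best accuracy of an oblivious method of size $s\times t$ is $\Theta(\epsilon_*(s,t))$, with universal constants.

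The next two consequences can be stated without effective dimensions. The first says that one-sided guarantees can always be combined.

**Corollary 2.** *Let $\epsilon\le 5\cdot10^{-6}$. Suppose that there is an oblivious $\epsilon$-accurate method that uses only $SA$, with $s_0\le m/6$ rows. Suppose that there is another that uses only $AT^T$, with $t_0\le n/6$ columns. Then an oblivious $O(\epsilon)$-accurate method of size $s\times t$ exists whenever*
$$s\gtrsim(1+\epsilon\ell)s_0+\ell,\qquad t\gtrsim(1+\epsilon\ell)t_0+\ell,\qquad st\gtrsim d/\epsilon .$$

*Proof.* Let $\delta=2000\epsilon$. Theorem 1(b), applied with $T=I_n$ and with $S=I_m$, gives $c_\delta\le12\delta s_0$ and $r_\delta\le12\delta t_0$. Apply Theorem 1(a) with accuracy $100\delta$. ∎

The second bounds the cost of not knowing $M$ and $N$ when the sketch is drawn.

**Theorem 3.** *Let $\epsilon\le5\cdot10^{-6}$. If an adaptive $\epsilon$-accurate method of size $s_0\times t_0$ exists, then there is an oblivious $O(\epsilon)$-accurate method of size*
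$$O\big(s_0(1/\epsilon+\ell)\big)\times O\big(t_0(1/\epsilon+\ell)\big).$$

*Proof.* Let $\delta=2000\epsilon$. Take the random map $D$ of Lemma 9 in Appendix A, and put $\Pi=\mathbb ED$. Then $\|\Pi-P\|^2\le\delta$, and $\mathbb E\|DB\|_F^2\le4\|B\|_F^2$ for all $B$.

Let $\iota$ be a fixed linear isometry into $\mathbb R^{m\times n}$ such that $D\iota$ always has rank at most $k$. Then $x=\|\Pi\iota\|_{HS}$ satisfies
$$x^2=\mathbb E\,\mathrm{tr}\big(D\iota(\Pi\iota)^*\big)\le\sqrt k\ \mathbb E\|D\iota(\Pi\iota)^*\|_{HS}\le2\sqrt k\,x,$$
so $x^2\le4k$. We use three choices of $\iota$: the map $u\mapsto uv^T$ with $k=s_0$, the map $v\mapsto uv^T$ with $k=t_0$, and the identity with $k=s_0t_0$. They give
$$c_\delta\le4s_0,\qquad r_\delta\le4t_0,\qquad (1-\sqrt\delta)^2d\le\|\Pi\|_{HS}^2\le4s_0t_0 .$$
Apply Theorem 1(a) with accuracy $100\delta$. ∎

For an unconstrained core, $S=M^T$ and $T=N$ give an exact method of size $c\times r$. Theorem 3 then recovers the sizes of [1] for $\epsilon\le1/\ell$. We now compute the effective dimensions of some constrained cores.

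**Corollary 4.** *Let $M$ and $N^T$ have orthonormal columns.*

*(i) Suppose that $\mathcal X$ is a sparsity pattern whose fullest column has $\Delta_c$ entries and whose fullest row has $\Delta_r$ entries. Then $(1-\sqrt\delta)^2\Delta_c\le c_\delta\le\Delta_c$, and likewise for $r_\delta$ and $\Delta_r$. In particular, for a diagonal core, small $\epsilon$ and large $m,n$, the smallest square oblivious sketch has side $\Theta(\sqrt{c/\epsilon}+1/\epsilon)$.*

*(ii) If $\mathcal X$ consists of the $c\times c$ Toeplitz matrices, then $c_\delta=r_\delta\le2+2\ln\frac1\delta$. If moreover $\frac1{4c}\le\delta\le\frac14$, then $c_\delta\ge\frac14\ln\frac1{4\delta}$.*

*Proof.* We work in the coordinates given by $M$ and $N$.

(i) The matrix $\sum_jE_j^TE_j$ is diagonal, and its entries are the column counts. For the lower bound, apply (3) to the fullest column. The diagonal case then follows from Theorem 1, because $\ell=O(\sqrt c)$.

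(ii) Take the normalized diagonals as the $E_j$. A diagonal of length $k$ on or below the main one occupies columns $1,\dots,k$. Form $F_j$ by deleting its first $\lfloor\delta k\rfloor$ entries. Above the main diagonal, delete the last $\lfloor\delta k\rfloor$ entries instead.

The matrices $F_j-E_j$ have disjoint supports and squared norms at most $\delta$, so $\|\Pi-P\|^2\le\delta$. The matrix $\sum_jF_j^TF_j$ is diagonal. The lower diagonals contribute at most $\sum_{i\le k<i/\delta}1/k\le1+\ln\frac1\delta$ to its $i$-th entry, and the upper ones obey the same bound.

For the lower bound, (3) with $v=e_1$ gives $c_\delta\ge\sum_{k\le1/(4\delta)}1/(4k)$. Transposition gives $r_\delta=c_\delta$. ∎

For Toeplitz cores, (3) also gives $c_0\ge\ln c$. Thus the minimization over $\Pi$ in the definition of $c_\delta$ matters even for a classical structure.

Two further features of Theorem 1 are also needed. The first is the logarithmic term in (4). The example uses exterior algebra maps, which are familiar from the study of noncommutative rank [16].

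**Proposition 5.** *For every $k\ge2$ there is a subspace $\mathcal L$ with $d\le4^k$ and $c_0\le2$ on which no method with $s\le k$ is $\epsilon$-accurate, whatever $t$ and $\epsilon$ are.*

*Proof.* For $w\in\bigwedge^k\mathbb R^{2k}$, define a matrix $B_w$ by letting $u^TB_w\in\bigwedge^{k-1}\mathbb R^{2k}$ be $k^{-1/2}$ times the contraction of $w$ with $u$. Let $\mathcal L$ consist of all the $B_w$, so that $d=\binom{2k}k$.

For a basis element $e_I$, row $i$ of $B_{e_I}$ is $\pm k^{-1/2}e_{I\setminus i}$ if $i\in I$, and zero otherwise. These matrices are orthonormal, and $\sum_IB_{e_I}^TB_{e_I}$ is $(k+1)/k$ times the identity. Hence $c_0\le2$.

If $s\le k$, then $\ker S$ contains independent vectors $w_1,\dots,w_k$, and $SB_w=0$ for $w=w_1\wedge\dots\wedge w_k\ne0$. A standard Gaussian $A\in\mathcal L$ is therefore recovered exactly with probability zero, although its optimal error is zero. ∎

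The second is the new estimator. Theorem 1(a) fails for the sketched least squares solution used in [1, 2, 4].

**Proposition 6.** *Fix $\delta\in(0,1)$. For each $d$ there are a $d$-dimensional subspace $\mathcal L$ with $c_\delta,r_\delta\le1$ and a matrix $A\notin\mathcal L$ with the following property. Let $S$ and $T$ be independent Gaussian matrices with $s=\lceil\delta d\rceil$ and $t=d$ rows. With probability tending to one as $d\to\infty$, every minimizer $\hat A\in\mathcal L$ of $\|S(A-\hat A)T^T\|_F$ satisfies*
$$\|A-\hat A\|_F^2\ge(1+17^{-2})\|A-PA\|_F^2 .$$

*Proof.* Let $E_i=e_i(\sqrt\delta\,e_0+\sqrt{1-\delta}\,e_i)^T$ for $1\le i\le d$. Let $A=e_0e_0^T$, so that $PA=0$. The choice $F_i=\sqrt{1-\delta}\,e_ie_i^T$ shows that $c_\delta,r_\delta\le1$.

Scale $S$ and $T$ to have entry variances $1/s$ and $1/t$. Write $\sigma_i,\tau_i$ for their columns, and $S',T'$ for the submatrices formed by columns $1,\dots,d$. By standard Gaussian estimates [17], with probability tending to one all column norms are $1+o(1)$, and
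$$\sqrt\delta\,\|S'\|,\ \|T'\|\le2+o(1),\qquad\max_{i\ge1}|\tau_i^T\tau_0|=o(1),\qquad\sum_{i\ge1}(\sigma_i^T\sigma_0)^2=\frac{1+o(1)}\delta .$$
The sketched design is
$$Kx=\sqrt\delta\,S'x\,\tau_0^T+\sqrt{1-\delta}\,S'\mathrm{diag}(x)T'^T,$$
so $\|K\|\le4+o(1)$. The vector $b=K^*(\sigma_0\tau_0^T)$ has entries $(\sigma_i^T\sigma_0)(\sqrt\delta+o(1))$, so $\|b\|=1+o(1)$. The normal equations $K^*K\hat x=b$ force $\|\hat x\|\ge1/16-o(1)$. Now use (2). ∎

On the same instances and with the same $t$, Theorem 1(a) reaches accuracy $100\delta$ with $s=O(1/\delta+\log d)$, for $\delta\le1/100$ and large $d$.

## 4 Proof of Main Theorem

### 4.1 One projection for both sides

The numbers $c_\delta$ and $r_\delta$ may be attained by different maps, and neither map need fix $\mathcal L$. We first show that a single oblique projection nearly attains both.

**Lemma 7.** *For $\delta\le1/8$ there is a linear map $\Pi:\mathbb R^{m\times n}\to\mathcal L$, equal to the identity on $\mathcal L$, with*
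$$\|\Pi-P\|^2\le8\delta,\qquad\alpha(\Pi)\le16c_\delta,\qquad\beta(\Pi)\le16r_\delta .$$

*Proof.* Let $\Pi_c=P+\Delta_1$ attain $c_\delta$, and let $\Pi_r=P+\Delta_2$ attain $r_\delta$. Let $\Gamma\in\mathbb R^{m\times m}$ and $\Sigma\in\mathbb R^{n\times n}$ be positive semidefinite with unit trace, and with eigenpairs $(\gamma_i,u_i)$ and $(\sigma_k,v_k)$. For a map $\Psi=\sum_j\langle F_j,\cdot\rangle E_j$, put
$$\phi(\Psi;\Gamma,\Sigma)=\sum_j\Big(\frac{\mathrm{tr}(F_j\Sigma F_j^T)}{c_\delta}+\frac{\mathrm{tr}(F_j^T\Gamma F_j)}{r_\delta}\Big)=\sum_{i,k}\Big(\frac{\sigma_k}{c_\delta}+\frac{\gamma_i}{r_\delta}\Big)\|\Psi(u_iv_k^T)\|_F^2 .$$

Let $J$ be the orthogonal projector onto the span of those $u_iv_k^T$ with $\sigma_k/c_\delta\ge\gamma_i/r_\delta$. Take $\Psi=\Pi_cJ+\Pi_r(I-J)$. Then
$$(\Psi-P)(\Psi-P)^*=\Delta_1J\Delta_1^*+\Delta_2(I-J)\Delta_2^*\preceq2\delta I .$$
Each weight in $\phi$ is at most twice its larger summand, so
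$$\phi(\Psi;\Gamma,\Sigma)\le2\alpha(\Pi_c)/c_\delta+2\beta(\Pi_r)/r_\delta=4 .$$

The function $\phi$ is continuous, convex in $\Psi$ and affine in $(\Gamma,\Sigma)$. The ball $\|\Psi-P\|^2\le2\delta$ and the set of pairs $(\Gamma,\Sigma)$ are compact and convex. By the minimax theorem, one $\Psi$ in the ball has $\phi\le4$ for all $(\Gamma,\Sigma)$. Equivalently,
$$\alpha(\Psi)/c_\delta+\beta(\Psi)/r_\delta\le4 .$$

Let $G$ be the restriction of this $\Psi$ to $\mathcal L$. Since $\|G-I\|\le1/2$, we have $\|G^{-1}\|\le2$. The map $\Pi=G^{-1}\Psi$ fixes $\mathcal L$, and $\Pi-P=G^{-1}(\Psi-P)(I-P)$. All three bounds follow. ∎

### 4.2 Proof of part (a)

Take $\Pi$ from Lemma 7. Since $\delta\le1/100$, we have $\|\Pi\|^2\le2$.

A relative error bound requires exact recovery of every $A\in\mathcal L$. We reach this in $\ell$ rounds, each using a diagonal block of the sketch. Blocks of equal size would cost a factor $\ell^2$ in the constant-accuracy requirement $st\gtrsim d$. Instead, each round solves for most of the remaining directions exactly, so later blocks can be smaller.

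**The sketch.** For $0\le j<\ell$, let
$$w_j=2^{-j}+1/\ell,\qquad p_j=\lfloor w_js/6\rfloor,\qquad q_j=\lfloor w_jt/6\rfloor .$$
Draw independent sparse embedding matrices $S_j,S_j'$ with $p_j$ rows and $T_j,T_j'$ with $q_j$ rows. Stack them to form $S$ and $T$. Since $\sum_jw_j\le3$, these have at most $s$ and $t$ rows. Put
$$W_jB=S_j^TS_jBT_j^TT_j,$$
and define $W'_j$ in the same way from $S'_j,T'_j$. The matrices $W_jA$ and $W_j'A$ are determined by the $2\ell$ diagonal blocks of $SAT^T$. Each entry of $A$ affects one entry of each block.

**The estimator.** Start with $\mathcal L_0=\mathcal L$ and $Z_0=0$. Let $P_j$ be the orthogonal projector onto $\mathcal L_j$, and let $\Pi_j=P_j\Pi$. For $j=0,\dots,\ell-1$:

1. Let $K_j:\mathcal L_j\to\mathcal L_j$ be the restriction of $\Pi_jW_j$.
2. Let $\mathcal L_{j+1}$ be the span of the right singular vectors of $K_j$ with singular value below $1/2$. Let $K_j^\sharp$ be the pseudoinverse of $K_j$ after these singular values are set to zero.
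3. Set $Z_{j+1}=Z_j+K_j^\sharp\Pi_jW_j(A-Z_j)$.

Then put $Y_\ell=Z_\ell$, and for $j=\ell-1,\dots,0$ set
$$Y_j=Y_{j+1}+\Pi_jW_j'(A-Y_{j+1}).$$
The output is $\hat A=Y_0\in\mathcal L$. Finding $\Pi$ takes semidefinite programming, which does not involve $A$. The rest uses only matrix products and SVDs.

**Variance of one round.** Let $\mathcal G_j$ be the event that $\dim\mathcal L_i\le4^{-i}d$ for all $i\le j$. It depends only on $W_0,\dots,W_{j-1}$.

The map $\Pi_j$ fixes $\mathcal L_j$, and it satisfies $\alpha(\Pi_j)\le16c_\delta$ and $\beta(\Pi_j)\le16r_\delta$. On $\mathcal G_j$ it also satisfies $\|\Pi_j\|_{HS}^2\le2\cdot4^{-j}d$. Since $s,t\ge6\ell$, we have $p_j\ge w_js/12$ and $q_j\ge w_jt/12$.

By Lemma 8, on $\mathcal G_j$ and for any fixed $B$, averaging over $W_j$ alone gives
$$\mathbb EW_jB=B,\qquad\mathbb E\|\Pi_j(W_j-I)B\|_F^2\le\eta_j\|B\|_F^2, \tag{5}$$
where, using $w_j\ge2^{-j}$ in the last term,
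$$\eta_j=\frac{384}{w_j}\Big(\frac{c_\delta}s+\frac{r_\delta}t\Big)+\frac{1152\,d}{st}.$$
The same holds for $W_j'$. Put $\theta=1/400$. From (4), $w_j\ge1/\ell$ and $w_0\ge1$, we get
$$\eta_j\le1920/C\le\theta\quad\text{for all }j,\qquad\eta_0\le\theta\epsilon .$$

**The subspaces shrink to zero.** Every unit $B\in\mathcal L_{j+1}$ has $\|(K_j-I)B\|_F\ge1/2$. Hence $\dim\mathcal L_{j+1}\le4\|K_j-I\|_{HS}^2$. Summing (5) over an orthonormal basis of $\mathcal L_j$ gives
$$\mathbb E[\mathbf 1_{\mathcal G_j}\dim\mathcal L_{j+1}]\le4\theta\,\mathbb E[\mathbf 1_{\mathcal G_j}\dim\mathcal L_j]\le(4\theta)^{j+1}d .$$
By Markov's inequality, $\Pr(\mathcal G_j\setminus\mathcal G_{j+1})\le(16\theta)^{j+1}=25^{-j-1}$. So $\mathcal G=\mathcal G_\ell$ fails with probability at most $1/24$. On $\mathcal G$ we have $\mathcal L_\ell=\{0\}$, because $4^{-\ell}d<1$.

**Residuals in the first loop.** Let $R_j=(I-P_j)(A-Z_j)$, so that $R_0=A-PA$. Since $P_jR_j=0$,
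$$\|\Pi_jR_j\|_F^2=\|P_j(\Pi-P)R_j\|_F^2\le8\delta\|R_j\|_F^2. \tag{6}$$
Put $V_j=K_j^\sharp\Pi_jW_jR_j$. It lies in $\mathcal L_j$ and is orthogonal to $\mathcal L_{j+1}$. On $\mathcal L_j$ we have $K_j^\sharp K_j=I-P_{j+1}$, so
$$A-Z_{j+1}=R_j-V_j+P_{j+1}(A-Z_j).$$
Therefore $R_{j+1}=R_j-V_j$, and the two terms are orthogonal.

Since $\|K_j^\sharp\|\le2$, (5) and (6) bound the conditional mean of $\|V_j\|_F^2$ on $\mathcal G_j$ by $4(8\delta+\theta)\|R_j\|_F^2\le\|R_j\|_F^2$. By induction,
$$\mathbb E[\mathbf 1_{\mathcal G_j}\|R_j\|_F^2]\le2^j\|R_0\|_F^2. \tag{7}$$

**Errors in the second loop.** Let $H_j=A-Y_j-R_j$. Then $H_\ell=P_\ell(A-Z_\ell)$ lies in $\mathcal L_\ell$ and vanishes on $\mathcal G$.

Suppose that $H_{j+1}\in\mathcal L_{j+1}$, and put $B=A-Y_{j+1}$. Then $B=R_{j+1}+H_{j+1}$ is an orthogonal sum. Also $B-R_j=H_{j+1}-V_j$ lies in $\mathcal L_j$, so $\Pi_j$ fixes it. Hence
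$$H_j=B-R_j-\Pi_jW_j'B=-\Pi_jR_j-\Pi_j(W_j'-I)B\in\mathcal L_j .$$

Let $h_j=\mathbb E[\mathbf 1_{\mathcal G}\|H_j\|_F^2]$. The operator $W_j'$ is independent of $(B,R_j,\Pi_j,\mathbf 1_{\mathcal G})$. So (5), (6) and (7) give
$$h_j\le8\delta\,2^j\|R_0\|_F^2+\eta_j\big(2^{j+1}\|R_0\|_F^2+h_{j+1}\big).$$
Since $h_\ell=0$ and $8\delta+4\theta\le1$, downward induction gives $h_j\le2^j\|R_0\|_F^2$. Using the recursion once more at $j=0$,
$$h_0\le(8\delta+4\eta_0)\|R_0\|_F^2\le0.09\,\epsilon\,\|R_0\|_F^2 .$$

By Markov's inequality, $\|H_0\|_F^2\le2\epsilon\|R_0\|_F^2$ except with probability at most $1/24+0.045<0.1$. In that case
$$\|A-\hat A\|_F^2=\|R_0\|_F^2+\|H_0\|_F^2\le(1+\epsilon)^2\|A-PA\|_F^2 .$$
Rotating $M$ and $N$ changes neither (4) nor the law of the sketch, so the method is oblivious. ∎

### 4.3 Proof of part (b)

Take the spread scheme $(Q_1,Q_2,D)$ of Lemma 9, and put $\Pi=\mathbb ED$. Splitting the mean squared error into bias and variance gives
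$$\|\Pi-P\|^2\le\delta,\qquad\mathbb E\|(D-\Pi)B\|_F^2\le\delta\|B\|_F^2\quad\text{for all }B .$$

Let $\iota:\mathbb R^\nu\to\mathbb R^{m\times n}$ be a fixed linear isometry. Suppose that a random orthogonal projector $Q$ on $\mathbb R^\nu$ satisfies $D\iota=D\iota Q$ and $\mathbb EQ\preceq(3k/\nu)I$, where $k\le\nu/6$. Put $x=\|\Pi\iota\|_{HS}$. Then
$$\mathbb E\|\Pi\iota Q\|_{HS}^2\le\frac{3k}\nu x^2,\qquad\mathbb E\|(D-\Pi)\iota\|_{HS}^2\le\delta\nu .$$
By the Cauchy–Schwarz inequality,
$$x^2=\mathbb E\langle D\iota,\Pi\iota Q\rangle=\mathbb E\langle(D-\Pi)\iota,\Pi\iota Q\rangle+\mathbb E\|\Pi\iota Q\|_{HS}^2\le\sqrt{3\delta k}\,x+\frac{x^2}2 .$$
Hence $x^2\le12\delta k$. We apply this three times.

- Take $\iota u=uv^T$ for a unit vector $v$, and $(\nu,k,Q)=(m,s,Q_1)$. Maximizing over $v$ gives $c_\delta\le\alpha(\Pi)\le12\delta s$.
- Take $\iota v=uv^T$ for a unit vector $u$, and $(\nu,k,Q)=(n,t,Q_2)$. This gives $r_\delta\le\beta(\Pi)\le12\delta t$.
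- Take $\iota$ to be the identity, and $(\nu,k,Q)=(mn,st,Q_1\otimes Q_2)$. Since $\delta\le1/4$, this gives $d/4\le(1-\sqrt\delta)^2d\le\|\Pi\|_{HS}^2\le12\delta st$. ∎

## 5 Conclusion

For every linear constraint on the core, the oblivious two-sided sketches that solve (1) are governed by one threshold for each side and by the area condition $st\gtrsim d/\epsilon$. The description is tight up to constant factors in $\epsilon$ once $1/\epsilon$, $s$ and $t$ exceed a constant times $\log d$.

Outside that range, our bounds on the sides differ by the terms $(1+c_\delta)\ell$ and $(1+r_\delta)\ell$. Proposition 5 shows that such a term is needed for some models with bounded $c_\delta$. We do not determine which models need it, or whether the full product $c_\delta\ell$ is needed when $c_\delta$ is large.

## Appendix A. Important Lemmas

**Lemma 8.** *Let $S$ and $T$ be independent sparse embedding matrices with $p$ and $q$ rows, and let $WB=S^TSBT^TT$. For every fixed $B$ and $\Pi$, we have $\mathbb EWB=B$ and*
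$$\mathbb E\|\Pi(W-I)B\|_F^2\le\Big(\frac{2\alpha(\Pi)}p+\frac{2\beta(\Pi)}q+\frac{4\|\Pi\|_{HS}^2}{pq}\Big)\|B\|_F^2 .$$

*Proof.* Put $U=S^TS-I$ and $V=T^TT-I$. The matrix $U$ is symmetric with zero diagonal. Its entries above the diagonal are uncorrelated, with mean zero and variance $1/p$. Thus $\mathbb E\langle U,G\rangle^2\le2\|G\|_F^2/p$ for every fixed $G$. The same holds for $V$ with $q$ in place of $p$.

We have $(W-I)B=UB+BV+UBV$. Since $U$ and $V$ are independent and centered, the inner products of these three terms with a fixed $F$ are centered and pairwise uncorrelated. Their second moments satisfy
$$\mathbb E\langle F,UB\rangle^2\le\frac2p\|FB^T\|_F^2,\qquad\mathbb E\langle F,BV\rangle^2\le\frac2q\|B^TF\|_F^2,$$
$$\mathbb E\langle F,UBV\rangle^2\le\frac2p\,\mathbb E\|FVB^T\|_F^2\le\frac4{pq}\|F\|_F^2\|B\|_F^2 .$$
The last step applies the bound for $V$ to each entry of $FVB^T$. Now sum over $F=F_1,\dots,F_d$. ∎

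A *linear scheme* of size $s\times t$ is a random triple $(Q_1,Q_2,D)$. Here $Q_1$ and $Q_2$ are orthogonal projectors on $\mathbb R^m$ and $\mathbb R^n$, of ranks at most $s$ and $t$. The map $D:\mathbb R^{m\times n}\to\mathcal L$ is linear, has finite second moment, and satisfies $DB=D(Q_1BQ_2)$ for all $B$. The scheme is *spread* if
$$\mathbb EQ_1\preceq\frac{3s}mI,\qquad\mathbb EQ_2\preceq\frac{3t}nI,\qquad\mathbb E[Q_1\otimes Q_2]\preceq\frac{3st}{mn}I. \tag{8}$$

**Lemma 9.** *Let $0<\epsilon\le1$ and $\delta=2000\epsilon$. If an $\epsilon$-accurate method of size $s\times t$ exists, even an adaptive one, then some linear scheme of that size satisfies*
$$\mathbb E\|(D-P)B\|_F^2\le\delta\|B\|_F^2\quad\text{for all }B .$$
*If the method is oblivious, the scheme can be taken to be spread.*

*Proof.* Let $Q_1,Q_2$ be the projectors onto the row spaces of the final $S$ and $T$.

In the oblivious case, we first modify the method. Draw independent Haar matrices $O_1,O_2$, run the method on $O_1AO_2^T$ with factors $(O_1M,NO_2^T)$, and rotate the output back. The result is $\epsilon$-accurate for $\mathcal L$ and uses the matrices $SO_1$ and $TO_2$. Its projectors satisfy (8) with $1$ in place of $3$.

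*Step 1: one Gaussian prior.* Fix a positive definite operator $\Theta$ on $\mathbb R^{m\times n}$, and run the method on $A\sim\mathcal N(0,\Theta)$. Condition on its internal randomness. Each new observation is then a linear function of $A$ that is determined by the earlier observations. By induction, the law of $A$ given all observations is the Gaussian conditional law that would arise if $Q_1,Q_2$ had been fixed in advance.

The conditional mean of $PA$ is therefore $DA$, where $D$ is a linear map determined by $(Q_1,Q_2)$ with $DB=D(Q_1BQ_2)$. The norm of $D$ is bounded in terms of $\Theta$ alone. The conditional covariance of $PA$ has trace
$$v=\mathrm{tr}\big(\Theta(D-P)^*(D-P)\big).$$

Let $\xi$ be a Gaussian vector with any mean, whose covariance has eigenvalues $\lambda_i$ with sum $v>0$. For $\tau>0$,
$$\mathbb Ee^{-\tau\|\xi\|^2}\le\prod_i(1+2\tau\lambda_i)^{-1/2}\le(2\tau v)^{-1/2}.$$
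Taking $\tau=50/v$ gives
$$\Pr(\|\xi\|^2\le v/100)\le\sqrt e/10<1/6. \tag{9}$$

By (2), success implies $\|\hat A-PA\|_F^2\le3\epsilon\|A\|_F^2$. By Markov's inequality, $\|A\|_F^2\le6\,\mathrm{tr}\,\Theta$ with probability at least $5/6$. Hence
$$\Pr\big(\|\hat A-PA\|_F^2\le18\epsilon\,\mathrm{tr}\,\Theta\big)\ge1/2 .$$
By (9), applied conditionally to $\xi=\hat A-PA$, this event occurs together with $v>1800\epsilon\,\mathrm{tr}\,\Theta$ with probability at most $1/6$. So $v\le1800\epsilon\,\mathrm{tr}\,\Theta$ with probability at least $1/3$.

Condition $(Q_1,Q_2,D)$ on this last event. We obtain a linear scheme whose error operator $H=\mathbb E[(D-P)^*(D-P)]$ satisfies
$$\mathrm{tr}(\Theta H)\le1800\epsilon\,\mathrm{tr}\,\Theta. \tag{10}$$
Conditioning increases the expectation of a positive semidefinite matrix by a factor of at most $3$. So the scheme is spread in the oblivious case.

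*Step 2: all inputs at once.* Let $\mathcal K$ be the set of error operators of all linear schemes, or of all spread schemes in the oblivious case. It is convex, because schemes can be mixed.

Suppose that $\mathcal K$ misses the open convex set $\{H:H\prec\delta I\}$. A separating hyperplane gives a nonzero self-adjoint $\Theta_0$ such that $\mathrm{tr}(\Theta_0H)\ge\mathrm{tr}(\Theta_0H')$ for all $H\in\mathcal K$ and all $H'\prec\delta I$. This forces $\Theta_0\succeq0$, and $\mathrm{tr}(\Theta_0H)\ge2000\epsilon\,\mathrm{tr}\,\Theta_0$ on $\mathcal K$.

For small $\mu>0$, no $H\in\mathcal K$ can then satisfy (10) with $\Theta=\Theta_0+\mu I$. This contradicts Step 1, so some scheme has $H\prec\delta I$. ∎
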